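\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Non-linear prediction of a continuous-time ARMA process\\ sampled at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal CARMA$(p,q)$ process driven by a L\'evy process of finite variance, and observed with
spacing $\Delta$, satisfies ARMA equations whose white noise need not be independent. We ask how
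much of this noise can be predicted from the past as $\Delta\downarrow0$. For $p-q\ge2$ we find the
limiting predictable fraction of its variance for every such driving process. The fraction is
positive whenever there are jumps, and for pure-jump noise we determine its exact range, which is
bounded away from zero. For $p-q=1$ the predictable variance is $O(\Delta^2)$, with an explicit
coefficient of $\Delta^2$. If in addition the model is invertible, $q\ge1$, and the noise is
pure-jump with L\'evy density of order $|x|^{-1-\alpha}$ near zero, there is a transition: the
predictable variance is asymptotic to an explicit positive multiple of $\Delta^4$ for $\alpha<2/3$
and is $o(\Delta^4)$ for $\alpha>2/3$.
\end{abstract}

\section{Introduction}

Let $L=(L_t)_{t\in\R}$ be a L\'evy process with mean zero and variance $\sigma^2\in(0,\infty)$ per
unit time. We write $L=W+J$, where $W$ is a Brownian motion with variance $\sigma_0^2\ge0$ per unit
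time and $J$ is an independent compensated sum of jumps with L\'evy measure $\nu$. Thus
$\sigma^2=\sigma_0^2+\sigma_J^2$, where $\sigma_J^2:=\int x^2\nu(dx)$.

Fix integers $0\le q<p$ and coprime real polynomials
\[
a(z)=z^p+a_1z^{p-1}+\cdots+a_p,\qquad b(z)=z^q+b_{q-1}z^{q-1}+\cdots+b_0,
\]
such that the zeroes $\lambda_1,\ldots,\lambda_p$ of $a$ have negative real parts. The CARMA$(p,q)$
process, that is, the stationary solution of $a(D)Y=b(D)DL$ with $D$ the time derivative, is
\begin{equation}\label{Y}
Y_t=\int_{-\infty}^t g(t-u)\,dL_u,\qquad t\in\R,
\end{equation}
where $g$ vanishes on $(-\infty,0)$ and has Laplace transform $b/a$; see Brockwell and Lindner
(2009). We take $g$ right-continuous. On $[0,\infty)$ it solves $a(D)g=0$, it decays exponentially
together with all its derivatives, and
\begin{equation}\label{g0}
g(t)=\frac{t^N}{N!}\,(1+O(t))\quad\text{as }t\downarrow0,\qquad\text{where } d:=p-q,\quad N:=d-1.
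\end{equation}
The model is called invertible if all zeroes of $b$ have negative real parts. This is assumed only
where stated.

The sequence $Y^\Delta:=(Y_{n\Delta})_{n\in\Z}$ satisfies ARMA equations
\begin{equation}\label{arma}
\phi(B)Y^\Delta_n=\theta(B)Z_n,\qquad \phi(B):=\prod_{j=1}^p(1-e^{\lambda_j\Delta}B),
\end{equation}
in which $B$ is the backward shift, $\theta$ has degree less than $p$, and $Z_n$ is the error of the
best linear predictor of $Y^\Delta_n$ from its past. Put $\tau^2(\Delta):=\E Z_1^2$ and
$\F_\Delta:=\sigma(Y_{n\Delta},\,n\le0)$. The best predictor of any form has mean squared error
$v(\Delta):=\E(Y_\Delta-\E[Y_\Delta|\F_\Delta])^2$, and
\begin{equation}\label{gain}
G(\Delta):=\tau^2(\Delta)-v(\Delta)=\E\big(\E[Z_1|\F_\Delta]\big)^2
\end{equation}
is the variance of the predictable part of the white noise. It is zero if $L$ is Brownian motion or
$p=1$. Our question is how large it is otherwise, when $\Delta$ is small.

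Brockwell, Ferrazzano and Kl\"uppelberg (2012) found the asymptotic forms of $\theta$ and $\tau^2$ for
$d\le3$. For example, $\tau^2\sim\sigma^2\Delta^3(2+\sqrt3)/6$ when $d=2$. The same authors (2013)
treated all $d$, and Kevei (2018) treated multivariate processes. Ferrazzano and Fuchs (2013) showed
that, in invertible models, normalised partial sums of the $Z_n$ converge to $L$. This led
Brockwell et al.\ (2013, Remark 4.2) to suggest that the $Z_n$ are approximately i.i.d.\ for small
$\Delta$, whatever the driving process. All of these results use second moments only.

The work closest to ours is that of Brockwell and Lindner (2015), who obtained conditional
expectations given a continuous record of $Y$, and best \emph{linear} predictors given its samples.
Amini et al.\ (2013) studied when optimal interpolation is linear for $p=1$. Non-linear prediction of
discrete-time moving averages was studied by Kanter (1979) and Shepp, Slepian and Wyner (1980); see
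also Rosenblatt (2000). That theory starts from a scalar i.i.d.\ input, which \eqref{arma} does not
supply, and gives no gain for minimum phase filters. To our knowledge the asymptotic behaviour of
$v(\Delta)$ has not been determined before for $p\ge2$ and non-Gaussian $L$.

Section \ref{s2} contains preliminaries on prediction errors. In Section \ref{s3} we show that, for
$d\ge2$,
\[
v(\Delta)\sim\big(\kappa_d\,\sigma_0^2+K_d(\nu)\,\sigma_J^2\big)\Delta^{2d-1},
\]
where $\kappa_d$ is the constant of the linear theory and $K_d(\nu)$ is explicit. We also find the
range of $K_d$. For $d=2$ it is $[1/3,7/12)$, which is separated by a gap from
$\kappa_2=(2+\sqrt3)/6$. Section \ref{s4} deals with $d=1$. There we compute the coefficient of
$\Delta^2$ in $G(\Delta)$, which vanishes for invertible models. For invertible models with $q\ge1$
we then prove the transition at order $\Delta^4$, under conditions on the truncated variance of $L$.

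\section{The prediction errors of $Y^\Delta$}\label{s2}

Limits are taken as $\Delta\downarrow0$ with $a$, $b$ and $L$ fixed. We write $\|\cdot\|$ for $L^2$
norms, and $O(\cdot)$ applied to a random variable refers to this norm. The letters $C$ and $\gamma$
denote positive constants independent of $\Delta$. The total variation distance between the laws of
two random elements is denoted by $\TV$, and $Y^W$ is the process \eqref{Y} with $W$ in place of $L$.

We first recall the linear error for $d\ge2$ in a form suited to our purpose. The B-spline
\[
M(s):=\frac1{N!}\sum_{j=0}^d(-1)^j\binom dj(s-j)_+^N
\]
is positive on $(0,d)$ and zero elsewhere. The sequence $\sigma^{-1}\int M(n-u)\,dL_u$ has spectral
density $(2\pi)^{-1}|1-e^{i\omega}|^{2d}\sum_{j\in\Z}(\omega+2\pi j)^{-2d}$. Since $|1-e^{i\omega}|$
has geometric mean one, Kolmogorov's formula gives
\begin{equation}\label{kappa}
\kappa_d:=\inf\int_\R\Big(M(s+1)-\sum_{j\ge0}c_jM(s-j)\Big)^2ds
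=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log\sum_{j\in\Z}(\omega+2\pi j)^{-2d}\,d\omega\Big),
\end{equation}
the infimum being over finite sums. The result of Brockwell et al.\ (2012, 2013) is
\begin{equation}\label{tau}
\tau^2(\Delta)\sim\kappa_d\,\sigma^2\Delta^{2d-1}.
\end{equation}
This requires no condition on the zeroes of $b$. Indeed the kernel of $\phi(B)Y^\Delta_n$ vanishes
outside $[0,p\Delta]$. After time is rescaled by $\Delta$ and the kernel is divided by $\Delta^N$, it
converges uniformly to the $q$th difference of $M$, by \eqref{g0}. The normalised spectral densities
are therefore trigonometric polynomials of degree less than $p$ with convergent coefficients, and
their geometric means converge by Jensen's formula.

For a square integrable variable $V$ and a random element or $\sigma$-field $S$, put
$\mse(V|S):=\|V-\E[V|S]\|^2$. This quantity is not continuous under weak convergence (see Wu and
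Verd\'u (2012)), so we shall work with total variation.

\begin{lem}\label{mse}
{\rm(i)} $|\mse(V|S)^{1/2}-\mse(V'|S)^{1/2}|\le\|V-V'\|$.\\
{\rm(ii)} If $(V,S)$ and $(V',S')$ are independent, then $\mse(V+V'|S,S')=\mse(V|S)+\mse(V'|S')$.\\
{\rm(iii)} If $\TV((V_n,S_n),(V_n',S_n'))\to0$ and the sequences $V_n^2$ and $V_n'^2$ are uniformly
integrable, then $\mse(V_n|S_n)-\mse(V_n'|S_n')\to0$.
\end{lem}

\begin{proof}
Part (i) holds because $\mse^{1/2}$ is the distance to a subspace, and (ii) is immediate. In (iii) we
may assume, by (i) and truncation, that $|V_n|,|V_n'|\le C$. Only predictors bounded by $C$ need then
be considered. The mean squared error of any such predictor differs between the two problems by at
most $4C^2$ times the total variation distance.
\end{proof}

The next lemma is a version of the known small-time moment asymptotics for L\'evy processes; compare
Figueroa-L\'opez (2008).

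\begin{lem}\label{small}
Let $f:\R\to\R^m$ be bounded and measurable with compact support. Let $\Phi:\R^m\to\R$ be continuous,
satisfy $|\Phi(y)|\le C|y|^2$, and agree near the origin with a quadratic form $Q$. Then
\[
\frac1\Delta\,\E\,\Phi\Big(\int f(-u/\Delta)\,dL_u\Big)\longrightarrow
\sigma_0^2\int Q(f(s))\,ds+\iint\Phi(xf(s))\,\nu(dx)\,ds.
\]
\end{lem}

\begin{proof}
Its characteristic function shows that the stochastic integral has the law of $\Lambda_\Delta$, for a
fixed centred L\'evy process $\Lambda$ whose L\'evy measure is the image of $\nu(dx)ds$ under
$(x,s)\mapsto xf(s)$, with the origin removed. For $\Phi=Q$ the assertion is an identity for every
$\Delta$. We may therefore assume that $\Phi$ vanishes near the origin. If $\Phi$ is also bounded, the
assertion is Corollary 8.9 of Sato (1999).

Now let $\psi$ be the characteristic exponent of a coordinate $\Lambda^j$. The finite measures
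$\Delta^{-1}y^2\,\mathbb P(\Lambda^j_\Delta\in dy)$ have Fourier transforms
$-(\psi''+\Delta\psi'^2)e^{\Delta\psi}$, which converge to the continuous function $-\psi''$. These
measures are thus tight as $\Delta\downarrow0$. Hence
$\limsup_\Delta\Delta^{-1}\E[|\Lambda_\Delta|^2;|\Lambda_\Delta|>r]\to0$ as $r\to\infty$, and the general
case follows by truncating $\Phi$.
\end{proof}

\section{The predictable part of $Z_n$ when $p-q\ge2$}\label{s3}

In this section $N\ge1$. Suppose that $L$ has a jump of size $x$ at time $-u\Delta$, with $0<u<1$. To
first order, and in units of $\Delta^N/N!$, it contributes $xu^N$ to $Y_0$ and $x(1+u)^N$ to
$Y_\Delta$. The two contributions together determine $x$ and $u$, an elementary instance of the
principle used by Vetterli, Marziliano and Blu (2002) to reconstruct splines from samples. The first
contribution alone generally does not. This leads to the following scalar estimation problem.

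For $\nu\ne0$ let $\xi$ and $U$ be independent, $\xi$ with law $x^2\nu(dx)/\sigma_J^2$ and $U$ with
density $(2N+1)u^{2N}$ on $(0,1)$. Put $V:=(1+1/U)^N$, so that $\E V^2=2^{2N+1}-1$, and define
\begin{equation}\label{K}
K_d(\nu):=\frac{1+\mse(V\,|\,\xi U^N)}{(2N+1)\,N!^2}.
\end{equation}
Taking the factor $xu^N$ out of the bracket below shows that
\begin{equation}\label{scalar}
\inf_F\int_0^1\!\!\int\big(x(1+u)^N-F(xu^N)\big)^2\nu(dx)\,du=\frac{\sigma_J^2}{2N+1}\,\mse(V\,|\,\xi U^N),
\end{equation}
where the infimum, which is attained, is over Borel functions.

\begin{thm}\label{main}
If $d=p-q\ge2$ and $\nu\ne0$, then
\[
\lim_{\Delta\downarrow0}\frac{v(\Delta)}{\Delta^{2d-1}}=\kappa_d\,\sigma_0^2+K_d(\nu)\,\sigma_J^2.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Put $S_n:=\Delta^{-N}(1-B)^dY^\Delta_n$ and $S^0_n:=\int M(n-u/\Delta)\,dL_u$. At
lags $t\in[0,d\Delta]$ their kernels differ by $O(\Delta)$, by \eqref{g0}. At lags $t>d\Delta$ they
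differ by $O(\Delta e^{-\gamma t})$, because $g^{(d)}$ decays exponentially. Hence
$\|S_n-S^0_n\|=O(\Delta)$.

Fix $m\ge N$ and let $\mathbf M(s):=(M(s),M(s-1),\ldots,M(s-m))$. Let $\ell$ be a linear form on
$\R^{m+1}$ and $h=\ell+h_1$, where $h_1$ is smooth with compact support in $\R^{m+1}\setminus\{0\}$.
Since $Y_\Delta-\Delta^NS_1$ is $\F_\Delta$-measurable and $h$ is Lipschitz,
\[
\Delta^{-N}v(\Delta)^{1/2}\le\|S_1-h(S_0,\ldots,S_{-m})\|
\le\|S^0_1-h(S^0_0,\ldots,S^0_{-m})\|+O(\Delta).
\]
Lemma \ref{small} now gives
\begin{equation}\label{upper}
\limsup\frac{v(\Delta)}{\Delta^{2d-1}}\le\sigma_0^2\int\big(M(s+1)-\ell(\mathbf M(s))\big)^2ds+I(h),
\end{equation}
where
\[
I(h):=\iint\big(xM(s+1)-h(x\mathbf M(s))\big)^2\nu(dx)\,ds.
\]
The image of $\nu(dx)ds$ under $(x,s)\mapsto x\mathbf M(s)$ is locally finite on
$\R^{m+1}\setminus\{0\}$. Its $L^2$ space contains $\ell$, and the admissible functions $h_1$ are dense
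in it. Therefore \eqref{upper} holds, with the same $\ell$, for every Borel function $h$ such that
$h(0)=0$ and $I(h)<\infty$. The two terms can thus be minimised separately.

For $y=(y_0,\ldots,y_m)\ne0$ let $j(y)$ be the index of the last non-zero coordinate. We define $h(y)$
according to $j(y)$, examining $y=x\mathbf M(s)$ on four ranges of $s$.
\begin{itemize}
\item If $s\le0$, then $y=0$. This range contributes
$\sigma_J^2\int_0^1M^2=\sigma_J^2/((2N+1)N!^2)$ to $I(h)$.
\item If $0<s\le1$, then $j(y)=0$, $y_0=xs^N/N!$ and $xM(s+1)=x(1+s)^N/N!-d\,y_0$. Using the minimiser
in \eqref{scalar}, we make the contribution equal to $N!^{-2}$ times \eqref{scalar}.
\item If $s=j+u$ with $1\le j<N$ and $0<u\le1$, then $j(y)=j$ and $y_{j-1}/y_j=(1+1/u)^N-d$. So $y$
determines $s$ and $x$, and we put $h(y)=xM(s+1)$. The contribution is zero.
\item If $s>N$, then $y=0$ or $j(y)\ge N$, while $M(s+1)=0$. We put $h(y)=0$, and the contribution is
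again zero.
\end{itemize}
Thus $I(h)=K_d(\nu)\sigma_J^2$ for every $m\ge N$. Taking the infimum over $m$ and $\ell$ in
\eqref{upper} and using \eqref{kappa} gives the upper bound.

\emph{Lower bound.} Let $\nu_\Delta$ be the restriction of $\nu$ to $\{|x|>\Delta^{1/4}\}$, so that
$\Delta\nu_\Delta(\R)\le\sigma_J^2\Delta^{1/2}$. Call a jump \emph{marked} if it occurs in $(-\Delta,0)$
and its size lies in this set. We enlarge $\F_\Delta$ by revealing the variables $Y^W_{n\Delta}$,
$n\le0$, all unmarked jumps up to time $0$, the number of marked jumps, and the total contribution of
the marked jumps to $Y_0$. This can only decrease the error. Apply Lemma \ref{mse}(ii), and in the
term for the marked jumps retain only the event that there is exactly one. Since $Y^W$ is Gaussian,
we obtain
\begin{equation}\label{lower}
v(\Delta)\ge\frac{\sigma_0^2}{\sigma^2}\,\tau^2(\Delta)+\sigma_J^2\int_0^\Delta g^2(t)\,dt
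+\frac{\Delta^{2N+1}}{N!^2}\,e^{-\Delta\nu_\Delta(\R)}\,I_\Delta,
\end{equation}
where $g_\Delta(u):=N!\,\Delta^{-N}g(\Delta u)$ and
\[
I_\Delta:=\inf_F\int_0^1\!\!\int\big(xg_\Delta(1+u)-F(xg_\Delta(u))\big)^2\nu_\Delta(dx)\,du.
\]
By \eqref{tau} and \eqref{g0}, it remains to show that $I_\Delta$ converges to \eqref{scalar}.

Let $\xi_\Delta$ and $U_\Delta$ be independent, with laws proportional to $x^2\nu_\Delta(dx)$ and to
$g_\Delta^2(u)\,du$ on $(0,1)$. As in \eqref{scalar},
\[
I_\Delta=\Big(\frac{\sigma_J^2}{2N+1}+o(1)\Big)
\mse\Big(\frac{g_\Delta(1+U_\Delta)}{g_\Delta(U_\Delta)}\;\Big|\;\xi_\Delta\,g_\Delta(U_\Delta)\Big).
\]
We have $g_\Delta(u)=u^Nr(\Delta u)$ with $r$ analytic and $r(0)=1$. Hence
$w_\Delta:=g_\Delta^{1/N}$ tends to the identity in $C^1[0,1]$. Put $U'_\Delta:=w_\Delta(U_\Delta)$ and
$V_\Delta:=(1+1/U'_\Delta)^N$. The conditioning variable is then exactly $\xi_\Delta(U'_\Delta)^N$, and
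$(\xi_\Delta,U'_\Delta)\to(\xi,U)$ in total variation by Scheff\'e's theorem. Moreover
\[
\Big\|\frac{g_\Delta(1+U_\Delta)}{g_\Delta(U_\Delta)}-V_\Delta\Big\|^2
=\frac{\int_0^1\big(g_\Delta(1+u)-(1+w_\Delta(u))^N\big)^2du}{\int_0^1g_\Delta^2(u)\,du}\to0,
\]
and $\E V_\Delta^2=\int_0^1(1+w_\Delta)^{2N}/\int_0^1g_\Delta^2\to\E V^2$. Together with convergence in
law, the last relation makes $V_\Delta^2$ uniformly integrable along every sequence $\Delta\downarrow0$.
Parts (i) and (iii) of Lemma \ref{mse} complete the proof.
\end{proof}

Brownian motion is a weak limit of pure-jump processes, so one might expect $K_d(\nu)$ to come
arbitrarily close to $\kappa_d$. It does not.

\begin{thm}\label{range}
Let $d\ge2$ and put
\[
\underline K_d:=\frac1{(2N+1)N!^2},\qquad\overline K_d:=(1+\Var V)\,\underline K_d.
\]
As $\nu$ runs through the non-zero L\'evy measures with finite second moment, the set of values of
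$K_d(\nu)$ is exactly $[\underline K_d,\overline K_d)$. Each value is attained by a finite measure.
Moreover $\overline K_d<\kappa_d$ for every $d\ge2$, and $\overline K_d/\kappa_d\to0$ as $d\to\infty$.
\end{thm}

\begin{proof}
Put $S:=\xi U^N$. We have $0\le\mse(V|S)\le\Var V$, with equality on the right only if $\E[V|S]$ is
constant. Both $V$ and $\E[e^{-|S|}\,|\,U]$ are strictly decreasing functions of $U$. Hence $V$ and
$e^{-|S|}$ have positive covariance, and equality is impossible.

To obtain all the remaining values take $\xi=e^{tR}$, with $R$ uniform on $(0,1)$ and $t\ge0$. This
corresponds to the finite measure $\nu(dx)=x^{-2}\,\mathbb P(\xi\in dx)$. The function
$m(t):=\mse(V\,|\,tR+N\log U)$ is continuous on $(0,\infty)$ by Lemma \ref{mse}(iii). The predictor
$(1+S^{-1/N})^N$ lies between $e^{-t}V$ and $V$, so $m(t)\to0=m(0)$ as $t\downarrow0$. Finally
\[
\TV\big((V,tR+N\log U),(V,tR)\big)\le N\,\E|\log U|/t,
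\]
so $m(t)\to\Var V$ as $t\to\infty$. This identifies the range.

To compare with $\kappa_d$, restrict the integral in \eqref{kappa} to $(-1,2)$. The definition of $M$
gives
\[
N!^2\kappa_d\ge\min_{\alpha,\beta\in\R}\int_{-1}^2\big((s+1)^N-\alpha s_+^N-\beta(s-1)_+^N\big)^2ds .
\]
The integral over $(-1,1)$ equals $(1+\E(V-\alpha)^2)/(2N+1)$. Hence $\kappa_d\ge\overline K_d$, and
equality would require both $\alpha=\E V$ and $(s+1)^N=\alpha s^N+\beta(s-1)^N$ on $(1,2)$. For $N\ge2$
these three polynomials are linearly independent. For $N=1$ the identity forces $\alpha=2$, whereas
$\E V=5/2$. So the inequality is strict.

Lastly, $\overline K_d\le2^{2N+1}/N!^2$, while the term $j=0$ on the right of \eqref{kappa} gives
$\kappa_d\ge(e/\pi)^{2d}$.
\end{proof}

\begin{cor}\label{fraction}
If $p-q\ge2$ and $\nu\ne0$, the predictable fraction of the white noise variance satisfies
\[
\lim_{\Delta\downarrow0}\frac{G(\Delta)}{\tau^2(\Delta)}
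=\frac{\sigma_J^2}{\sigma^2}\Big(1-\frac{K_d(\nu)}{\kappa_d}\Big)
>\frac{\sigma_J^2}{\sigma^2}\Big(1-\frac{\overline K_d}{\kappa_d}\Big)>0.
\]
The constants for $p-q=2$ and $3$ are those of Table \ref{tab}.
\end{cor}

\begin{proof}
Combine Theorems \ref{main} and \ref{range} with \eqref{tau}. From $\E U^{-j}=(2N+1)/(2N+1-j)$ we find
$\Var V=3/4$ for $N=1$ and $\Var V=155/36$ for $N=2$. The values of $\kappa_2$ and $\kappa_3$ are those
of Brockwell et al.\ (2012).
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$p-q$ & $\kappa_d$ & range of $K_d(\nu)$ & range of $\lim G/\tau^2$ if $\sigma_0=0$\\
\hline
$2$ & $0.6220$ & $[1/3,\;7/12)$ & $(0.062,\;0.464]$\\
$3$ & $0.4491$ & $[1/20,\;191/720)$ & $(0.409,\;0.889]$\\
\hline
\end{tabular}
\caption{Linear and non-linear prediction constants. Decimals are rounded.}\label{tab}
\end{table}

\begin{rem}
(i) If $p-q\ge2$ and $L$ has jumps, then $Z_n/\tau$ does not become a martingale difference sequence in
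the mean square sense, even for a pure autoregression. In this sense the approximate independence
suggested by Brockwell et al.\ (2013) fails.

(ii) The predictors in the proof of Theorem \ref{main} come arbitrarily close to the optimal constant
using a number of observations that does not grow as $\Delta\downarrow0$. They depend on $\nu$ and
$p-q$, but not on the coefficients $a_j$ and $b_j$.

(iii) Suppose that $p-q=2$ and that the jumps are positive. Substituting $y=xu$ in \eqref{scalar} and
minimising for each $y$ gives, with $0/0:=0$,
\[
K_2(\nu)=\frac43-\frac1{\sigma_J^2}\int_0^\infty\frac{\nu((y,\infty))^2}{\int_{(y,\infty)}x^{-1}\nu(dx)}\,dy.
\]
The compensated Poisson process attains the smallest value, $1/3$.
\end{rem}

\section{The predictable part of $Z_n$ when $p-q=1$}\label{s4}

Now $g(0)=1$, and to first order the effect of a jump does not depend on its position within a
sampling interval. Let $\mu_1,\ldots,\mu_q$ be the zeroes of $b$, repeated according to multiplicity,
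and put $c:=g'(0+)=-a_1-\sum_j\mu_j$. We call $I_n:=((n-1)\Delta,n\Delta]$ a cell, and write
\[
\varepsilon_n:=\int_{I_n}g(n\Delta-u)\,dL_u,\qquad
v_0(\Delta):=\E\varepsilon_1^2=\sigma^2\int_0^\Delta g^2(t)\,dt=\sigma^2(\Delta+c\Delta^2)+O(\Delta^3).
\]
Thus $v_0$ is the prediction error of an observer who knows the whole past of $L$, and
$v_0\le v\le\tau^2$. By the stochastic Fubini theorem,
\begin{equation}\label{semi}
Y_t-Y_s=L_t-L_s+\int_s^tR_u\,du,\qquad R_t:=\int_{-\infty}^tg'(t-u)\,dL_u .
\end{equation}
The term of order $\Delta^2$ in $G$ is governed by the continuous record. As in Brockwell and Lindner
(2015), the point is that this record displays the jumps of $L$ whether or not the model is
invertible.

\begin{prop}\label{second}
If $p-q=1$, then
$G(\Delta)=2\sigma_J^2\Delta^2\sum_{j=1}^q(\operatorname{Re}\mu_j)_++o(\Delta^2)$.
\end{prop}

\begin{proof}
We have $Y_\Delta-\varepsilon_1=Y_0+\Delta R_0+O(\Delta^2)$. The left side is a function of the past of
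$L$, of which $\varepsilon_1$ is independent. By Lemma \ref{mse},
$v=v_0+\Delta^2\mse(R_0|\F_\Delta)+o(\Delta^2)$.

Let $\F:=\sigma(Y_t,\,t\le0)\supset\F_\Delta$. The variable $\E[R_0|\F]$ can be approximated in $L^2$
by bounded continuous functions of finitely many $Y_t$, and $Y$ is continuous in $L^2$. Hence
$\mse(R_0|\F_\Delta)\to\mse(R_0|\F)$. By \eqref{semi}, $Y$ has a c\`adl\`ag version with the same jumps
as $L$. Up to null sets, $\F$ is therefore generated by the past increments of $J$ together with
$(Y^W_t)_{t\le0}$. It follows that $\mse(R_0|\F)=\sigma_0^2\delta^2$, where $\delta$ is the distance in
$L^2(0,\infty)$ from $g'$ to the closed span of $g(\cdot-t)$, $t\ge0$. Applying this also to a Brownian
motion of variance $\sigma^2$, for which $v=\tau^2$, we get
\begin{equation}\label{two}
v=v_0+\sigma_0^2\delta^2\Delta^2+o(\Delta^2),\qquad\tau^2=v_0+\sigma^2\delta^2\Delta^2+o(\Delta^2).
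\end{equation}
The coprimality of $a$ and $b$ has not been used here.

To find $\delta$, reflect in the imaginary axis the zeroes of $b$ with positive real part. The spectral
density, and hence $\tau^2$, is unchanged, while $c$ increases by
$2\sum_j(\operatorname{Re}\mu_j)_+$. The new transfer function is rational with no zeroes in the open
right half-plane, hence outer. By the Beurling--Lax theorem (Lax (1959)) the right translates of its
kernel span $L^2(0,\infty)$, so the new value of $\delta$ is zero. Comparing the two expansions of
$\tau^2$ gives $\delta^2=2\sum_j(\operatorname{Re}\mu_j)_+$, and the result follows from \eqref{two}.
\end{proof}

For the rest of the section the model is invertible and $q\ge1$. Define $k$ on $[0,\infty)$ by
\[
\frac{a(z)}{b(z)}=z-c-\int_0^\infty e^{-zt}k(t)\,dt .
\]
The function $k$ is smooth and decays exponentially with its derivatives. It is not identically zero,
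since $a$ and $b$ are coprime. It is the kernel of the continuous-time autoregressive representation
of $Y$; see Basse-O'Connor et al.\ (2019). We also put
\[
\Gamma:=\frac{\sigma^2}{12}\int_0^\infty k^2(t)\,dt>0,\qquad
H(r):=\sigma_0^2+\int_{|x|\le r}x^2\,\nu(dx).
\]

\begin{thm}\label{fourth}
Let $Y$ be an invertible {\rm CARMA}$(p,p-1)$ process with $p\ge2$. Then
\begin{equation}\label{tau4}
\tau^2(\Delta)=v_0(\Delta)+\Gamma\Delta^4+o(\Delta^4).
\end{equation}
Moreover the following hold, the limits in $r$ being taken as $r\downarrow0$.\\[1mm]
{\rm(a)} If $H(r)/r^{4/3}\to0$, then $v(\Delta)=v_0(\Delta)+o(\Delta^4)$, so that
$G(\Delta)\sim\Gamma\Delta^4$.\\[1mm]
{\rm(b)} If $H(r)/r^{4/3}\to\infty$ and $\nu$ is absolutely continuous, or if $H(r)/r\to\infty$, then
$G(\Delta)=o(\Delta^4)$.
\end{thm}

The exponent has the following heuristic explanation. The unknown positions of the jumps within their
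cells leave an uncertainty of order $\Delta$ in the drift $R_t$, and this uncertainty varies slowly
in $t$. From $1/\Delta$ increments of an $\alpha$-stable process, a drift can be estimated with
accuracy $\Delta^{1/\alpha-1/2}$ (see Masuda (2009)). This is of smaller order than $\Delta$ precisely
when $\alpha<2/3$.

The proof uses two lemmas and the identity
\begin{equation}\label{shift}
g(w+t)=g(w)g(t)+(k_w*g)(t),\qquad k_w(s):=\int_0^wg(w-r)k(r+s)\,dr,\qquad w,t,s\ge0,
\end{equation}
in which the convolution is over $[0,t]$. To verify it, note that the definition of $k$ gives
$g'=cg+k*g$ on $(0,\infty)$. Hence $y(w):=g(w+t)$ solves
\[
y'(w)=cy(w)+(k*y)(w)+\int_0^tk(w+s)g(t-s)\,ds,\qquad y(0)=g(t),
\]
and \eqref{shift} is the variation of constants formula for this equation.

Let a bar denote linear interpolation between the grid points $n\Delta$, and define
\[
\widetilde Z_{n+1}:=Y_{(n+1)\Delta}-g(\Delta)Y_{n\Delta}-\int_0^\infty k_\Delta(s)\,\overline Y_{n\Delta-s}\,ds .
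\]
This is a linear function of the samples up to time $(n+1)\Delta$. Finally, let
$\beta(y):=\lceil y\rceil-y-1/2$. The function $\beta(\cdot/\Delta)$ has mean zero and mean square
$1/12$ on every cell.

\begin{lem}\label{eta}
We have $\widetilde Z_{n+1}=\varepsilon_{n+1}+\Delta^2\eta_n$, where $(\eta_n)$ is stationary, $\eta_n$
depends only on the increments of $L$ up to time $n\Delta$, and
\[
\eta_n=\eta^0_n+O(\Delta^{1/2}),\qquad\eta^0_n:=\int_{-\infty}^{n\Delta}k(n\Delta-u)\,\beta(u/\Delta)\,dL_u .
\]
Moreover $\E\eta_0^2\to\Gamma$, the variables $\eta_0^2$ are uniformly integrable along every sequence
$\Delta\downarrow0$, and $\|\eta_{-n}-\eta_0\|^2\le Cn\Delta$ for $n\ge1$.
\end{lem}

\begin{proof}
By \eqref{shift} with $w=\Delta$, the decomposition holds with
\[
\Delta^2\eta_n=\int_0^\infty k_\Delta(s)\,(Y-\overline Y)_{n\Delta-s}\,ds .
\]
Since $\|R_t-R_s\|^2\le C|t-s|$, equation \eqref{semi} gives
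$(Y-\overline Y)_t=(L-\overline L)_t+O(\Delta^{3/2})$ uniformly in $t$. Also
$(L-\overline L)_t=O(\Delta^{1/2})$, and $k_\Delta(s)=\Delta k(j\Delta)+O(\Delta^2e^{-\gamma s})$ for
$j\Delta\le s<(j+1)\Delta$. Therefore
\[
\Delta^2\eta_0=\Delta\sum_{j\ge0}k(j\Delta)\int_{I_{-j}}(L-\overline L)_t\,dt+O(\Delta^{5/2}).
\]
The integral over $I_{-j}$ equals $\Delta\int_{I_{-j}}\beta(u/\Delta)\,dL_u$. Replacing $k(j\Delta)$ by
$k(-u)$ changes $\eta_0$ by $O(\Delta)$, which proves the approximation.

It suffices to check the remaining statements for $\eta^0$. First,
$\E(\eta_0^0)^2=\sigma^2\int_0^\infty k^2(s)\beta^2(-s/\Delta)\,ds\to\Gamma$. Next, $L$ is the sum of a
centred L\'evy process with bounded jumps and one with arbitrarily small variance. The contribution of
the former to $\eta_0^0$ is bounded in $L^4$, which gives uniform integrability. Finally, extending $k$
by zero to the negative half-line, $\|\eta^0_{-n}-\eta^0_0\|^2\le\sigma^2\|k(\cdot-n\Delta)-k\|^2\le Cn\Delta$.
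\end{proof}

The second lemma says that a sufficiently small drift added to $L$ cannot be detected from the
samples. Its hypothesis is of the type introduced by Orey (1968) to obtain smooth densities. Write
$\mathbf Y:=(Y_{n\Delta})_{n\le0}$ and $\mathbf Tf:=\big(\int g(n\Delta-u)f(u)\,du\big)_{n\le0}$.

\begin{lem}\label{drift}
There are constants $C$ and $\Delta_0$, depending only on $a$, with the following property. Let
$\Delta\le\Delta_0$, and let $\lambda>0$ satisfy
\begin{equation}\label{scale}
\Delta\lambda^{-2}H(\lambda r)\ge r^{4/3},\qquad0<r\le1 .
\end{equation}
Then, for every bounded measurable function $f$ with compact support,
\[
\TV(\mathbf Y,\mathbf Y+\mathbf Tf)^2\le C\lambda^{-2}\sum_{n\le0}\Big(\int_{I_n}|f(u)|\,du\Big)^2 .
\]
\end{lem}

\begin{proof}
Let $h_0,\ldots,h_{p-1}$ be the basis of solutions of $a(D)h=0$ with $h_j(t)=t^j+O(t^p)$. The vector
$\mathbf h(s):=(\Delta^{-j}h_j(\Delta s))_{0\le j<p}$ tends to $(1,s,\ldots,s^{p-1})$ uniformly on
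$[0,1]$. For small $\Delta$ we thus have $|\mathbf h|\le C$ and
$\int_0^1(z\cdot\mathbf h(s))^2ds\ge|z|^2/C$ for $z\in\R^p$. The vectors
\[
\Xi_n:=\lambda^{-1}\int_{I_n}\mathbf h(n-u/\Delta)\,dL_u
\]
are i.i.d. Each coordinate of $\mathbf Y$ is an almost surely convergent series of linear functions of
them. Adding $\mathbf Tf$ amounts to translating finitely many $\Xi_n$ by vectors $z_n$ with
$|z_n|\le C\lambda^{-1}\int_{I_n}|f|$. The Hellinger distance dominates total variation, and its square
is subadditive over products. So it suffices to bound the Hellinger distance between $\Xi_0$ and
$\Xi_0+z$ by $C|z|$.

A centred L\'evy process of finite variance is determined by its canonical measure, which for $L$ is
$\sigma_0^2\delta_0+x^2\nu(dx)$. Any decomposition of this measure splits the process into independent
summands. The canonical measure of $s\mapsto\lambda^{-1}L_{\Delta s}$ gives mass
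$\Delta\lambda^{-2}H(\lambda r)$ to $[-r,r]$. Keeping the unit of mass nearest the origin, we obtain from
\eqref{scale} a summand $L^*$ with variance one, jumps bounded by one, and truncated variance
$H^*(r)\ge r^{4/3}$ for $r\le1$. Convolution does not increase the Hellinger distance, so we may
replace $\Xi_0$ by $\Xi^*:=\int_0^1\mathbf h\,dL^*$.

Since $1-\cos x\ge x^2/3$ for $|x|\le1$, we have for $|z|\ge1$
\[
-\log|\E e^{iz\cdot\Xi^*}|\ge\frac13\,H^*\Big(\frac1{C|z|}\Big)\int_0^1(z\cdot\mathbf h(s))^2ds\ge\gamma|z|^{2/3}.
\]
The first derivatives of the characteristic exponent of $\Xi^*$ are $O(|z|)$, and those of each higher
order are bounded, with constants depending only on $a$. Hence $\Xi^*$ has a density $\rho$ which lies
in a fixed bounded subset of the Schwartz space.

We finish with the argument of Glaeser (1963). Let $\rho_1(y)$ be the maximum of $\rho$ and of the
norm of its Hessian over the unit ball centred at $y$, so that $\int\rho_1\le C$. Taylor's formula
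gives $0\le\rho(y)-t|\nabla\rho(y)|+t^2\rho_1(y)/2$ for $0\le t\le1$. Taking $t=(\rho/\rho_1)^{1/2}$ we get
$|\nabla\rho|^2\le\frac94\rho\rho_1$, which also holds trivially where $\rho=0$. Thus
$|\nabla\sqrt{\rho+\epsilon}|^2\le\rho_1$ for every $\epsilon>0$. Integrating along segments and letting
$\epsilon\downarrow0$ yields
\[
\int\big(\sqrt{\rho(y-z)}-\sqrt{\rho(y)}\big)^2dy\le|z|^2\int\rho_1(y)\,dy\le C|z|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{fourth}]
Let $P$ be the orthogonal projection onto the closed linear span of $\mathbf Y$. By Lemma \ref{eta},
\begin{equation}\label{reduce}
\tau^2=v_0+\Delta^4\|\eta_0-P\eta_0\|^2,\qquad v=v_0+\Delta^4\mse(\eta_0|\F_\Delta).
\end{equation}

\emph{Proof of \eqref{tau4}.} A finite linear combination of the samples has the form
$\int f(-u)\,dL_u$ with $f=\sum_{j\ge0}c_jg(\cdot-j\Delta)$. Between grid points $f'=cf+k*f$. With
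derivatives taken inside the cells, we therefore have $\|f'\|\le C\|f\|$. Since $\beta(\cdot/\Delta)$ has
mean zero on each cell,
\[
\Big|\int_0^\infty f(s)k(s)\beta(-s/\Delta)\,ds\Big|\le\Delta\int_0^\infty|(fk)'(s)|\,ds\le C\Delta\|f\| .
\]
Hence
\begin{equation}\label{proj}
\|P\eta^0_0\|=O(\Delta),
\end{equation}
and \eqref{tau4} follows from \eqref{reduce} and Lemma \ref{eta}.

\emph{Proof of {\rm(a)}.} We construct a consistent estimator of $\eta_0$. The hypothesis gives
$\sigma_0=0$. Since $H(r)/r^{4/3}$ is bounded on $(0,\infty)$, dominated convergence gives
\[
\nu(|x|>r)\le\sum_{j\ge0}(2^jr)^{-2}H(2^{j+1}r)=o(r^{-2/3}).
\]
Consequently, as $z\to\infty$,
\[
\Psi(z):=\int(1-\cos zx)\,\nu(dx)\le z^2H(1/z)+2\nu(|x|>1/z)=o(z^{2/3}).
\]
Let $\chi:=\E\exp(i\Delta^{-3/2}\varepsilon_1)$. Then
$-\log|\chi|=\int_0^\Delta\Psi(\Delta^{-3/2}g(s))\,ds\to0$. The variables
$\zeta_n:=\chi^{-1}\exp(i\Delta^{-3/2}\varepsilon_n)$ are therefore i.i.d.\ with mean one and
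$s_\Delta^2:=\E|\zeta_n-1|^2=|\chi|^{-2}-1\to0$.

Fix $\delta>0$, put $m:=\lceil\delta/\Delta\rceil$, and define the $\F_\Delta$-measurable variable
\[
\widehat\eta:=\frac1{m\sqrt\Delta}\sum_{n=1-m}^0\operatorname{Im}\big(\chi^{-1}\exp(i\Delta^{-3/2}\widetilde Z_n)\big).
\]
By Lemma \ref{eta} the $n$th summand equals
\[
\operatorname{Im}\zeta_n+\operatorname{Im}\big((\zeta_n-1)(e^{i\sqrt\Delta\,\eta_{n-1}}-1)\big)+\sin(\sqrt\Delta\,\eta_{n-1}).
\]
The first terms are i.i.d.\ and centred, so their contribution to $\widehat\eta$ has norm at most
$s_\Delta/\sqrt\delta$. Since $\zeta_n$ is independent of $\eta_{n-1}$, the contribution of the second
terms has norm at most $s_\Delta\|\eta_0\|$. For the third terms, uniform integrability gives
$\|\Delta^{-1/2}\sin(\sqrt\Delta\,\eta_0)-\eta_0\|\to0$. Thus
$\|\widehat\eta-m^{-1}\sum_{n=1}^m\eta_{-n}\|\to0$, and the last bound of Lemma \ref{eta} yields
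$\limsup\|\widehat\eta-\eta_0\|^2\le C\delta$. As $\delta$ is arbitrary, $\mse(\eta_0|\F_\Delta)\to0$.
With \eqref{reduce} this proves (a).

\emph{Proof of {\rm(b)}.} By \eqref{reduce} and Lemma \ref{eta}, it is enough to show that
$\|\E[\eta^0_0|\F_\Delta]\|\to0$. Split $\eta_0^0$ into its integrals with respect to $W$ and $J$.
Conditioning the first on the larger $\sigma$-field generated by $J$ and the past samples of $Y^W$
gives a linear projection, which is $O(\Delta)$ by \eqref{proj}.

For the second, let $\widetilde\Pi$ be the compensated jump measure of $L$. Fix $T>1$, and put
$T_\Delta:=\Delta\lceil T/\Delta\rceil$, $A:=\{1/T\le|x|\le T\}$ and
\[
\eta^T:=\int_{(-T_\Delta,0]}\int_Ax\,k(-u)\beta(u/\Delta)\,\widetilde\Pi(du,dx).
\]
As $T\to\infty$ this approximates the integral with respect to $J$ in $L^2$, uniformly in $\Delta$. For
fixed $T$ it is bounded in $L^4$. So it suffices to prove that $\E[\eta^T|\F_\Delta]\to0$ in $L^1$, that
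is, that $\E[F(\mathbf Y)\eta^T]\to0$ uniformly over measurable $F$ with $|F|\le1$. From now on constants
may depend on $T$.

Write $\mathbf g_u:=(g(n\Delta-u))_{n\le0}$ and $\Phi(u,x):=\E F(\mathbf Y+x\mathbf g_u)$. Adding a jump of
size $x$ at time $u$ changes $\mathbf Y$ by $x\mathbf g_u$. The Mecke equation (Last and Penrose (2018),
Theorem 4.1) therefore gives
\begin{equation}\label{mecke}
\E[F(\mathbf Y)\eta^T]=\int_{-T_\Delta}^0k(-u)\beta(u/\Delta)\int_Ax\,\big(\Phi(u,x)-\E F(\mathbf Y)\big)\,\nu(dx)\,du .
\end{equation}
We show that the inner integral is nearly constant on each cell. Let $t:=\Delta\lceil u/\Delta\rceil$
and $w:=t-u\in[0,\Delta)$. By \eqref{shift},
\begin{equation}\label{move}
\mathbf g_u=g(w)\,\mathbf g_t+\mathbf Tf_u,\qquad f_u:=k_w(\cdot-t)\mathbf 1_{[t,0]},\qquad|f_u|\le C\Delta .
\end{equation}
Either hypothesis in (b) implies $H(r)/r^{4/3}\to\infty$. Hence, for each $K>0$, the choice
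$\lambda=K\Delta^{3/2}$ satisfies \eqref{scale} once $\Delta$ is small. For $x\in A$, Lemma \ref{drift}
then gives
\[
\TV(\mathbf Y,\mathbf Y+x\mathbf Tf_u)^2\le CK^{-2}\Delta^{-3}\cdot\Delta^{-1}\cdot\Delta^4=CK^{-2}.
\]
Total variation is unchanged by a common deterministic translation, and $K$ is arbitrary. Therefore
\begin{equation}\label{step}
\Phi(u,x)=\Phi(t,xg(w))+o(1),
\end{equation}
uniformly in $F$, $u\in(-T_\Delta,0]$ and $x\in A$.

We claim next that, uniformly in $F$ and $u$,
\begin{equation}\label{size}
\int_Ax\,\big(\Phi(t,xg(w))-\Phi(t,x)\big)\,\nu(dx)\to0 .
\end{equation}
If $\nu$ is absolutely continuous, this follows from $|\Phi|\le1$, $g(w)=1+O(\Delta)$ and the continuity
of dilations in $L^1(\R)$. Suppose instead that $H(r)/r\to\infty$. Integrating \eqref{move} over the cell
$(t-\Delta,t]$ gives
\[
\Big(\int_0^\Delta g(s)\,ds\Big)\mathbf g_t=\mathbf T\Big(\mathbf 1_{(t-\Delta,t]}-\int_{t-\Delta}^tf_{u'}\,du'\Big).
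\]
Since $x(g(w)-1)=O(\Delta)$, it follows that $x(g(w)-1)\mathbf g_t=\mathbf Tf$, where $f$ is $O(1)$ on this
cell, $O(\Delta^2)$ on $(t,0]$ and zero elsewhere. Now $\lambda=K\Delta$ satisfies \eqref{scale} for small
$\Delta$, so Lemma \ref{drift} gives $\TV(\mathbf Y,\mathbf Y+\mathbf Tf)^2\le CK^{-2}$. Again $K$ is
arbitrary, and \eqref{size} follows.

By \eqref{step} and \eqref{size} we may replace $\Phi(u,x)$ by $\Phi(t,x)$ in \eqref{mecke}, at a cost
which is $o(1)$ uniformly in $F$. We may likewise replace $k(-u)$ by $k(-t)$. The resulting integral is
zero, because $\beta(\cdot/\Delta)$ has mean zero on each cell.
\end{proof}

\begin{cor}\label{index}
Let $Y$ be an invertible {\rm CARMA}$(p,p-1)$ process with $p\ge2$.\\[1mm]
{\rm(a)} If $L$ is a compensated compound Poisson process, then $G(\Delta)\sim\Gamma\Delta^4$.\\[1mm]
{\rm(b)} If $\sigma_0>0$, then $G(\Delta)=o(\Delta^4)$, whatever the jumps.\\[1mm]
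{\rm(c)} Let $\sigma_0=0$, and let $\nu$ have a density $f_\nu$ such that
$x^{1+\alpha}(f_\nu(x)+f_\nu(-x))$ is bounded away from zero and infinity as $x\downarrow0$, where
$0\le\alpha<2$. Then
\[
\lim_{\Delta\downarrow0}\frac{G(\Delta)}{\Delta^4}=\begin{cases}\Gamma&\text{if }\alpha<2/3,\\0&\text{if }\alpha>2/3.\end{cases}
\]
\end{cor}

\begin{proof}
In the three cases $H(r)$ is, respectively, $O(r^2)$, at least $\sigma_0^2$, and of exact order
$r^{2-\alpha}$. Apply Theorem \ref{fourth}.
\end{proof}

\begin{rem}
For the CARMA$(2,1)$ process with $b_0>0$ we have $k(t)=-a(-b_0)e^{-b_0t}$, so that
$\Gamma=\sigma^2a(-b_0)^2/(24b_0)$. Centred gamma noise ($\alpha=0$) and inverse Gaussian noise
($\alpha=1/2$) allow a non-linear predictor to recover the whole leading term of the loss
$\tau^2-v_0$ caused by sampling. With normal inverse Gaussian noise ($\alpha=1$), none of that term
can be recovered.
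\end{rem}

\section{Conclusions}

The white noise of a sampled CARMA process can remain predictable however small the sampling interval.
For $p-q\ge2$ we have found the exact asymptotic prediction error for every centred driving L\'evy
process of finite variance. The constant of the linear theory is optimal for the Brownian component
only. The constant for the jumps fills an explicit interval which lies strictly below it.

For $p-q=1$ linear prediction is optimal to first order. The gain is of exact order $\Delta^2$ when $L$
has jumps and $b$ has a zero in the open right half-plane. For invertible models with $q\ge1$ it is at
most $\Gamma\Delta^4+o(\Delta^4)$, and Theorem \ref{fourth} gives conditions under which all, or none,
of this amount is realised. Those conditions are not exhaustive. In particular we have not determined
the limit of $G(\Delta)/\Delta^4$ at the critical index $\alpha=2/3$, or for L\'evy measures with a
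singular part when $H(r)/r^{4/3}$ tends to infinity but $H(r)/r$ does not.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amini, A., Th\'evenaz, P., Ward, J.P. and Unser, M. (2013). On the linearity of Bayesian interpolators
for non-Gaussian continuous-time AR(1) processes. \emph{IEEE Trans. Inform. Theory} 59, 5063--5074.

Basse-O'Connor, A., Nielsen, M.S., Pedersen, J. and Rohde, V. (2019). Multivariate stochastic delay
differential equations and CAR representations of CARMA processes. \emph{Stochastic Process. Appl.}
129. arXiv:1801.04091.

Brockwell, P.J., Ferrazzano, V. and Kl\"uppelberg, C. (2012). High frequency sampling of a
continuous-time ARMA process. \emph{J. Time Series Anal.} 33, 152--160. arXiv:1104.0554.

Brockwell, P.J., Ferrazzano, V. and Kl\"uppelberg, C. (2013). High-frequency sampling and kernel
estimation for continuous-time moving average processes. \emph{J. Time Series Anal.} 34, 385--404.
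Cited with the numbering of arXiv:1107.4468.

Brockwell, P.J. and Lindner, A. (2009). Existence and uniqueness of stationary L\'evy-driven CARMA
processes. \emph{Stochastic Process. Appl.} 119, 2660--2681.

Brockwell, P.J. and Lindner, A. (2015). Prediction of L\'evy-driven CARMA processes.
\emph{J. Econometrics} 189, 263--271.

Ferrazzano, V. and Fuchs, F. (2013). Noise recovery for L\'evy-driven CARMA processes and
high-frequency behaviour of approximating Riemann sums. \emph{Electron. J. Stat.} 7, 533--561.

Figueroa-L\'opez, J.E. (2008). Small-time moment asymptotics for L\'evy processes.
\emph{Statist. Probab. Lett.} 78, 3355--3365.

Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13,
203--210.

Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes.
\emph{Ann. Probab.} 7, 128--138.

Kevei, P. (2018). Asymptotic moving average representation of high-frequency sampled multivariate
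CARMA processes. \emph{Ann. Inst. Statist. Math.} 70. arXiv:1509.03485.

Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lax, P.D. (1959). Translation invariant spaces. \emph{Acta Math.} 101, 163--178.

Masuda, H. (2009). Joint estimation of discretely observed stable L\'evy processes with symmetric
L\'evy density. \emph{J. Japan Statist. Soc.} 39, 49--75.

Orey, S. (1968). On continuity properties of infinitely divisible distribution functions.
\emph{Ann. Math. Statist.} 39, 936--937.

Rosenblatt, M. (2000). \emph{Gaussian and Non-Gaussian Linear Time Series and Random Fields}. Springer.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University
Press.

Shepp, L.A., Slepian, D. and Wyner, A.D. (1980). On prediction of moving-average processes.
\emph{Bell System Tech. J.} 59, 367--415.

Vetterli, M., Marziliano, P. and Blu, T. (2002). Sampling signals with finite rate of innovation.
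\emph{IEEE Trans. Signal Process.} 50, 1417--1428.

Wu, Y. and Verd\'u, S. (2012). Functional properties of minimum mean-square error and mutual
information. \emph{IEEE Trans. Inform. Theory} 58, 1289--1301.

\endgroup
\end{document}
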